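\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{example}{Example}

\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IK}{\mathbb K}
\newcommand{\IP}{\mathbb P}
\newcommand{\IE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\Rk}{\mathsf P}
\newcommand{\Rb}{\mathsf R}

\begin{document}

\begin{frontmatter}
\title{Rank-one Approximation and the Joint Spectral Radius of Many Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the first step of the rank-one approximation of Liu and Xiao finds the spectrum maximizing product of a typical family of full-rank matrices. We show that it does for $m$ independent real or complex Gaussian matrices of a fixed size $n\ge2$, with probability tending to one as $m\to\infty$. With such probability the family has the finiteness property, and its spectrum maximizing product is unique up to cyclic shifts and has distinct factors. The length of this product is of order $\log\log m$ in probability. We also expand the squared joint spectral radius up to its random fluctuations, whose order is $1/\log\log m$. The first part of the paper analyzes the random maximum cycle mean problem of the rank-one family. The second part transfers its solution to the original matrices by a deterministic criterion.
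\end{abstract}
\end{frontmatter}

\section{Introduction}

The joint spectral radius (JSR) is the fastest exponential growth that can be produced by multiplying matrices from a given family. It governs the stability of switched systems, the regularity of wavelets and several counting problems \cite{Jungers}. Its computation is hard in the worst case, yet it usually succeeds on random input. In this paper we determine its typical behavior when the matrices are Gaussian and numerous.

Let $\F=\{A_1,\dots,A_m\}\subset\IK^{n\times n}$, where $\IK$ is $\IR$ or $\IC$, and let $\F_k$ be the set of products of length $k$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The JSR $\rho(\F)$ satisfies
\begin{equation}\label{bounds}
\bar\rho_k(\F):=\max_{A\in\F_k}\rho(A)^{1/k}\ \le\ \rho(\F)\ \le\ \hat\rho_k(\F):=\max_{A\in\F_k}\|A\|^{1/k}.
\end{equation}
It is the limit of the right side \cite{RS} and the upper limit of the left side \cite{BW}. A word $(i_1,\dots,i_k)$ which is not a power of a shorter word is a \emph{spectrum maximizing product} (SMP) if $\rho(A_{i_k}\cdots A_{i_1})^{1/k}=\rho(\F)$. We identify a word with its cyclic shifts. A family with an SMP has the \emph{finiteness property} \cite{LW}. Two lines of earlier work are relevant here.

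The first concerns typical families. The finiteness property can fail \cite{BM}, but Maesumi \cite{Maesumi} conjectured that it holds for almost every family. Experiments with the invariant polytope algorithm support this \cite{GP,Mejstrik}, and the SMPs of random families are observed to be short \cite{Cicone}. There are criteria under which an SMP survives perturbation \cite{MorrisStable}, and a partial classification for pairs of $2\times2$ matrices \cite{Laskawiec}. On the other hand, Bochi and Laskawiec \cite{BL} showed that uniqueness of the SMP fails on an open set for $n=2$ and every $m\ge2$. Random words in a fixed family are studied in \cite{MTG}. We know of no earlier theorem on the SMP of a large random family.

The second concerns rank-one matrices. Liu and Xiao \cite{LX} proved that a rank-one family has an SMP with distinct factors, so that
\begin{equation}\label{formula}
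\rho(\F)=\max\{\rho(A_{i_k}\cdots A_{i_1})^{1/k}:\ k\ge1,\ i_1,\dots,i_k\text{ distinct}\}.
\end{equation}
This is a maximum cycle mean problem, solvable in polynomial time; see \cite{GS,AP} and the extension in \cite{MorrisRank}. For a general matrix $A$, Liu and Xiao let $\Rk(A)$ be the term of the singular value decomposition (SVD) whose trace has the largest modulus, and they proved that $\limsup_k\rho(\Rk(\F_k))^{1/k}=\rho(\F)$. We write $\Rb(A)$ for the term with the largest singular value. Their experiments favor this scheme over (\ref{bounds}), and in one example its first step is already exact.

It is therefore natural to ask whether the first step $\Rk(\F)$ identifies the SMP of a typical family. If it does, then (\ref{formula}) typically holds without any rank assumption. We fix $n\ge2$ and take $A_1,\dots,A_m$ independent, with density proportional to $\exp(-\|A\|_F^2)$. We call this a \emph{Gaussian family}. Put
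\[
\gamma=\tfrac12\dim_{\IR}\IK,\qquad p=\gamma n,\qquad q=\gamma(n-1).
\]
All limits are taken as $m\to\infty$. The abbreviation w.h.p.\ means with probability tending to one, and $X_m=O_P(a_m)$ means that $X_m/a_m$ is tight. Our results for a Gaussian family are the following.
\begin{enumerate}
\item[(i)] W.h.p.\ $\F$ has a unique SMP. It has distinct factors, and it is also the unique SMP of $\Rk(\F)$ and of $\Rb(\F)$.
\item[(ii)] The length of this SMP is of order $\log\log m$ in probability, and
\begin{equation}\label{main}
\begin{split}
\rho(\F)^2={}&\log m+(p-1)\log\log m+\log\log\log m\\
&+\log\frac{q}{\Gamma(p)}+O_P\Big(\frac1{\log\log m}\Big).
\end{split}
\end{equation}
No other deterministic centering gives an error of smaller order.
\item[(iii)] In probability, $\rho(\Rk(\F))^2-\rho(\F)^2\to0$, whereas $\hat\rho_k(\F)^2-\rho(\F)^2$ and $\rho(\F)^2-\bar\rho_k(\F)^2$ tend to infinity for every fixed $k$.
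\end{enumerate}

The closest probabilistic work is that of Mathieu and Wilson \cite{MW} and of Ding, Sun and Wilson \cite{DSW} on the minimum mean cycle for independent exponential edge weights. On $N$ vertices that cycle has bounded length with positive probability, and length of order $\log^3N$ otherwise. We borrow their plan: confine the partial sums along a cycle to a window, count the paths that cross the window, and restrict the time spent near its ends in the second moment. Our weights are dependent and have an exponential upper tail, so both the estimates and the answer are different. The triple logarithm in (\ref{main}) is analogous to the speed $\log\log N$ in the exponential selection model of \cite{BDMM}. We also adapt the isolation argument of \cite{MVV,BV}, and the locking of periodic orbits from ergodic optimization \cite{YH}.

Section 2 treats the random rank-one family $\Rb(\F)$. Section 3 proves a deterministic comparison between a family and its rank-one approximation, and deduces (i)--(iii). Section 4 gives examples, and Section 5 concludes.

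\section{Random rank-one matrix family}

In this section $\F$ is a Gaussian family and $\Rb(A_i)=\sigma_iu_iv_i^*$, with unit vectors $u_i,v_i$. The letter $c$ denotes positive constants depending only on $n$ and $\IK$. Parameters such as $K$ and $y$ are fixed before $m\to\infty$, and inequalities are asserted for $m$ large in terms of them.

\subsection{The weighted graph}

Let $T$ be the largest solution of $mT^{p-1}e^{-T}=\Gamma(p)$, and put
\[
N=\frac{\Gamma(\gamma)}{\Gamma(p)}T^q,\qquad L=\log N .
\]
Then
\begin{equation}\label{TL}
\begin{split}
T&=\log m+(p-1)\log\log m-\log\Gamma(p)+O(L/T),\\
L&=q\log\log m+O(1).
\end{split}
\end{equation}
On the complete directed graph on $\{1,\dots,m\}$, loops included, define vertex \emph{weights} and edge \emph{costs}
\[
s_i=T\log(\sigma_i^2/T),\qquad w_{ij}=-T\log|v_j^*u_i|^2\ge0,
\]
and let $\xi_{ij}=s_j-w_{ij}$. Paths and cycles always have distinct vertices, while walks may repeat them. A \emph{chord} of a cycle $C$ is an edge, possibly a loop, which has both ends on $C$ and is not an edge of $C$. Let $\mu(C)$ be the mean of $\xi$ along $C$, and let $\mu^*=\max_C\mu(C)$. By (\ref{formula}),
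\begin{equation}\label{rhoR}
\rho(\Rb(\F))^2=Te^{\mu^*/T}.
\end{equation}

The law of $A_i$ is invariant under isometries on both sides. Hence the $\sigma_i$ and the lines spanned by the $u_i$ and the $v_i$ are all independent, and the lines are uniformly distributed. Regard the edge $(i,j)$ as joining $u_i$ to $v_j$ in a bipartite graph. Removing leaves one at a time gives the following fact.
\begin{quote}
(I) The costs of a set of edges which forms a forest in this bipartite graph are independent, identically distributed, and independent of the weights.
\end{quote}
It applies to a path, to a cycle, and to a cycle together with one chord.

\begin{Lemma}\label{dist}
Let $f$ be the density of $s_i$, and let $\nu(dw)=Ne^{-w}\IP(w_{ij}\in dw)$. There is $\theta=1+O(1/T)$, $\theta\ge1$, such that the following hold.
\begin{enumerate}
\item[(1)] $mf(s)\le\theta Ne^{-s}$ for all $s$, and $mf(s)=(1+O(L^2/T))Ne^{-s}$ for $|s|\le2L$. Moreover $f(s)\le cf(s+z)$ for $s\le2L$ and $0\le z\le2$.
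\item[(2)] The mass of $\nu$ lies in $[1/\theta,\theta]$, and $\int e^{w/2}\nu(dw)\le c$. Moreover $\IP(w_{ij}\le L)\le c(L/T)^q$ and $\IP(|v_j^*u_i|\le L^{-2})\le cL^{-2}$.
\item[(3)] The density of $\xi_{ij}$ at $z$ is at most $\theta e^{-z}/m$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The unordered eigenvalues of $A_i^*A_i$ have the Laguerre density \cite{Forrester}
\[
\frac1{Z_n}\prod_jt_j^{\gamma-1}e^{-t_j}\prod_{j<l}|t_j-t_l|^{2\gamma},\qquad
Z_n=\prod_{j=1}^n\frac{\Gamma(j\gamma)\Gamma(1+j\gamma)}{\Gamma(1+\gamma)} .
\]
Since $nZ_{n-1}/Z_n=\Gamma(\gamma)/\Gamma(p)^2$, the density of $\sigma_i^2$ is
\[
\frac{\Gamma(\gamma)}{\Gamma(p)^2}\,t^{p+q-1}e^{-t}\chi(t),\qquad
\chi(t)=\IE\prod_{j<n}\big((1-t_j/t)^+\big)^{2\gamma},
\]
where the expectation refers to the Laguerre density of size $n-1$. The function $\chi$ is increasing, and $1-c/t\le\chi(t)\le1$. A change of variables gives
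\[
mf(s)=Ne^{-s}\exp\{(p+q)r-T(e^r-1-r)\}\,\chi(Te^r),\qquad r=s/T .
\]
The expression in braces is at most $(p+q)^2/T$ for all real $r$. All of (1) follows from this formula.

The variable $|v_j^*u_i|^2$ has the beta law with parameters $(\gamma,q)$. This gives the last bound in (2), and also
\[
\IE e^{-aw_{ij}}=\frac{\Gamma(p)\Gamma(aT+\gamma)}{\Gamma(\gamma)\Gamma(aT+p)}
=\frac{1+O(1/(aT))}{a^qN}\qquad(aT\ge1).
\]
Taking $a=1$, $1/2$ and $1/L$ proves the rest of (2). The density in (3) is $\IE f(z+w_{ij})$, so (3) follows after enlarging $\theta$.
\end{proof}

\subsection{Upper bounds for the mean and the length}

Fix a \emph{level} $\lambda>0$. The \emph{increments} of a rooted cycle $(i_1,\dots,i_k)$ are $z_j=\xi_{i_{j-1}i_j}-\log\lambda$, where $i_0=i_k$. Those of a path are defined in the same way, except that $z_1=s_{i_1}-\log\lambda$. By (I) and Lemma \ref{dist}, the expected number of rooted $k$-cycles with increments in a set $\Omega\subset\IR^k$ is at most
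\begin{equation}\label{count}
(\theta/\lambda)^k\int_\Omega e^{-(z_1+\dots+z_k)}\,dz .
\end{equation}
For paths the bound is $N$ times larger. Let $Q_k(W)$ count the paths with $k$ vertices whose first $k-1$ partial sums of increments lie in $[0,L]$ and whose last partial sum exceeds $W$. Using the partial sums as coordinates, we get
\begin{equation}\label{climb}
\IE Q_k(W)\le e^{L-W}(\theta/\lambda)^kL^{k-1}.
\end{equation}

\begin{Lemma}\label{upper}
The probability that some cycle of length at most $k$ has mean at least $\log\lambda$ is at most $2\sum_{j=1}^k(\theta/\lambda)^jL^{j-1}$. In particular, for $y>0$,
\[
\IP(e^{\mu^*}\ge L+y)\le2/y+o(1).
\]
\end{Lemma}

\begin{proof}
Such a cycle can be rooted so that all its partial sums are nonnegative. By (\ref{count}), the expected number of rooted $j$-cycles with all partial sums in $[0,L]$ is at most $(\theta/\lambda)^jL^{j-1}$. If instead some partial sum exceeds $L$, view the rooted cycle as a path, which only raises the partial sums. Stop the path when they first exceed $L$. It is then counted by some $Q_j(L)$ with $j\le k$, and (\ref{climb}) applies. For the last assertion, sum the geometric series.
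\end{proof}

Optimal cycles may lie below the level $L$, where this series diverges. We control them from a slightly higher level. Fix $y\ge1$, and put $\lambda_\pm=L\pm y$ and $b=3y+4$. For a rooted $k$-cycle with increments $z_j$ at level $\lambda_+$, define
\[
X_0=0,\qquad X_j=X_{j-1}^++z_j ,
\]
where $X^\pm=\max(\pm X,0)$. We call the rooted cycle \emph{tame} if all $X_j\le L$, at most $e^b$ of the $X_j$ exceed $L-b$, and
\[
X_k\le0,\qquad \sum_jX_j^-\le k\log(\lambda_+/\lambda_-).
\]

\begin{Lemma}\label{tame}
With probability at least $1-2/y-o(1)$, every cycle $C$ with $\lambda_-\le e^{\mu(C)}<\lambda_+$ is tame for some root. For every $k$, the expected number of tame rooted $k$-cycles is at most $2b^{e^b}L^{-1}e^{-k/L}$.
\end{Lemma}

\begin{proof}
We work at level $\lambda_+$. By (\ref{climb}) and Markov's inequality, with the stated probability
\[
\sum_kQ_k(L)=0\qquad\text{and}\qquad\sum_kQ_k(L-b)\le e^b .
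\]
Assume this. The increments of $C$ have negative sum, so we can root $C$ so that all the sums $z_j+\dots+z_k$ are nonpositive. Then $X_k\le0$. The identity $\sum_jz_j=X_k^+-\sum_jX_j^-$ gives the required bound on $\sum_jX_j^-$.

Suppose that $X_j>0$, and let $a<j$ be the last index with $X_a\le0$. The path $(i_{a+1},\dots,i_j)$ has the positive partial sums $X_r+w_{i_ai_{a+1}}$, $a<r\le j$. None of them exceeds $L$, because $\sum_kQ_k(L)=0$. Hence $X_j\le L$. If $X_j>L-b$, the path is counted by $\sum_kQ_k(L-b)$, and different $j$ give different paths. Thus $C$ is tame.

For the expectation we use (\ref{count}). The map $z\mapsto X$ preserves Lebesgue measure. If $r$ of the $X_j$ exceed $L-b$, then tameness gives
\[
e^{-\sum z_j}=e^{\sum X_j^-}\le(\lambda_+/\lambda_-)^{2k}\,b^{e^b}\,b^{-r}e^{-\sum X_j^-}.
\]
For $j<k$, the ranges $X_j\le0$, $0<X_j\le L-b$ and $L-b<X_j\le L$ contribute $1$, $L-b$ and $1$ to the integral of $b^{-r}e^{-\sum X_j^-}$. The last coordinate contributes $1$. The expectation is therefore at most
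\[
\frac{b^{e^b}}{L-b+2}\left(\frac{\theta\lambda_+(L-b+2)}{\lambda_-^2}\right)^k .
\]
The ratio in parentheses is $1-2/L+O(L^{-2})$.
\end{proof}

\subsection{Existence of a heavy cycle}

\begin{Lemma}\label{lower}
For every $\delta>0$ there is $y$ such that $\IP(e^{\mu^*}<L-y)\le\delta$ for all large $m$.
\end{Lemma}

\begin{proof}
Fix $K\ge20$, and then $y$ large in terms of $K$. Put
\[
W=L-y,\qquad\lambda=\int(W-1-w)^+\,\nu(dw).
\]
Lemma \ref{dist} gives $W-c\le\lambda\le W$. Along a rooted cycle $(i_1,\dots,i_k)$, write $i_{k+1}=i_1$ and $w_j=w_{i_ji_{j+1}}$. Define the \emph{arrival} and \emph{departure heights} by $a_1=0$ and
\begin{equation}\label{heights}
h_j=a_j+s_{i_j}-\log\lambda,\qquad a_{j+1}=h_j-w_j .
\end{equation}
A cycle of length $k\le KL$ is \emph{good} if it has a root for which
\begin{enumerate}
\item[(A)] $h_j\le W$ for $1\le j\le k$, \ $a_j>1$ for $2\le j\le k$, \ and $0\le a_{k+1}\le1$;
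\item[(B)] $\sum_{j\le k}e^{-a_j/2}\le K^2$ and $\sum_{j\le k}e^{-(W-h_j)/2}\le K^2$;
\item[(C)] every chord costs more than $L$.
\end{enumerate}
Under (A), all heights and all costs on the cycle lie in $[0,W]$, all its weights lie in $[-2L,2L]$, and its mean is at least $\log\lambda$. At most one root satisfies (A): starting from $i_j$ with $j\ge2$, we would arrive at $i_1$ at height $a_{k+1}-a_j<0$. Let $Z$ be the number of good cycles.

\emph{First moment.} Replace the variables $s_{i_j}$ by $a_{j+1}$, which has Jacobian one. We have $\sum_j(s_{i_j}-\log\lambda)=a_{k+1}+\sum_jw_j$. By (I) and Lemma \ref{dist}(1), the expected number of rooted $k$-cycles satisfying (A) thus has the density
\[
(1+o(1))\,\lambda^{-k}e^{-a_{k+1}}\prod_{j=1}^kda_{j+1}\,\nu(dw_j),
\]
uniformly for $k\le KL$. Condition (A) defines a product domain for the pairs $(a_{j+1},w_j)$. Each of the first $k-1$ pairs has mass $\lambda$, and the last has mass $1-e^{-1}+o(1)$. Summing over $k$, the expected number of cycles satisfying (A) is $(1-e^{-1}+o(1))K$.

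Under the normalized product measure, each sum in (B) has expectation at most $1+2\theta k/\lambda\le3K$. So (B) discards a fraction at most $6/K+o(1)$. By (I) and Lemma \ref{dist}(2), condition (C) discards a fraction at most $ck^2(L/T)^q=o(1)$. Hence $K/3\le\IE Z\le K$.

\emph{Second moment.} For vertex-disjoint cycles the events of being good are independent. Thus $\operatorname{Var}Z\le\IE Z+\Sigma$, where $\Sigma$ is the expected number of ordered pairs of distinct good cycles $C,C'$ with a common vertex. By (C), the cycle $C'$ uses no chord of $C$. It is therefore a concatenation
\[
C'=\alpha_1\pi_1\alpha_2\pi_2\cdots\alpha_r\pi_r,\qquad r\ge1,
\]
where each $\alpha_t$ is an arc of $C$, possibly a single vertex, and $\pi_t$ is a path of $J_t\ge1$ vertices outside $C$. There are $J=\sum_tJ_t\le KL$ new vertices and $J+r$ new edges. Every new edge has an end at a new vertex, so it ends in a leaf of the bipartite graph. Hence (I) applies to $C\cup C'$.

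Condition on the weights and costs along $C$, and suppose that they satisfy (A) and (B). Fix the $\alpha_t$ and the $J_t$. Let $g_t$ be the gain of $\alpha_t$, that is, the sum of $s_i-\log\lambda$ over its vertices minus the costs of its edges. Run the recursion (\ref{heights}) once around $C'$, starting at the first vertex of $\alpha_1$ with height $a$. If $C'$ satisfies (A) for some root, then for all $a$ in some interval of length one,
\begin{equation}\label{relaxed}
\text{all heights lie in }[0,W+2],\text{ and the final height lies in }[a,a+1].
\end{equation}
So the probability that $C'$ satisfies (A) is at most the integral over $a$ of the probability of (\ref{relaxed}).

The total gain of $C'$ is nonnegative on (\ref{relaxed}). There, $m^J$ times the joint law of the new weights and costs is at most
\[
(\theta/\lambda)^JN^{-r}e^{g_1+\dots+g_r}\prod ds\prod\nu(dw).
\]
Replace each new weight by the arrival height at the next vertex. The arrival height at $\alpha_t$, which is $a$ when $t=1$, lies in $[0,W+2-g_t]$. The final height lies in $[a,a+1]$. The other $J-r$ variables lie in $[0,W+2]$. Since $\lambda\ge W-c$ and $r\le J\le KL$, the expected number of these cycles $C'$ is at most
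\begin{equation}\label{overlap}
e^{cK}\prod_{t=1}^r\frac{e^{g_t}(W+2-g_t)^+}{NW}.
\end{equation}

The arc of $C$ from $i_j$ to $i_l$ has gain $g\le h_l-a_j+1$. Since $z^+e^{-z}\le e^{-z/2}$,
\[
e^g(W+2-g)^+\le e^{W+2}\,e^{-a_j/2}\,e^{-(W-h_l)/2}.
\]
By (B), the sum of the left side over all arcs is at most $K^4e^{W+2}=K^4e^{2-y}N$. Now sum (\ref{overlap}) over the arcs, over $J_t\le KL$ and over $r$. The expected number of cycles $C$ satisfying (A) is at most $K$, so
\[
\Sigma\le Ke^{cK}\sum_{r\ge1}\big(2K^5e^{2-y}\big)^r\le K
\]
when $y$ is large in terms of $K$. Chebyshev's inequality gives $\IP(Z=0)\le18/K$. Finally, $Z>0$ implies $e^{\mu^*}\ge L-y-c$.
\end{proof}

\subsection{The optimal cycle}

\begin{Theorem}\label{rankone}
The weighted graph of a Gaussian family has the following properties.
\begin{enumerate}
\item[(1)] $e^{\mu^*}=L+O_P(1)$.
\item[(2)] W.h.p.\ there is a unique optimal cycle $C^*$, and every other cycle has mean less than $\mu^*-L^{-4}$.
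\item[(3)] The length $\ell$ of $C^*$ satisfies $\ell/L=O_P(1)$ and $L/\ell=O_P(1)$.
\item[(4)] W.h.p.\ $|v_i^*u_i|>L^{-2}$ for every vertex $i$ of $C^*$.
\item[(5)] $\lim_{\zeta\to0}\limsup_{m\to\infty}\sup_x\IP(x\le\mu^*\le x+\zeta/L)=0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Lemmas \ref{upper} and \ref{lower} give (1). Let $\delta>0$. By (1) and Lemma \ref{tame}, we can choose $y$ and then $K$ so that the following event $\mathcal E$ has probability at least $1-\delta$ for large $m$:
\begin{quote}
every cycle with mean at least $\mu^*-L^{-4}$ has a tame root and has length in $[L/K,KL]$, and all $s_i\le2L$.
\end{quote}
For the last condition we used $m\IP(s_i>2L)\le\theta/N$. Thus (3) holds for every optimal cycle.

A loop at a vertex of a cycle of length at least two is a chord. By (I), Lemma \ref{dist}(2) and Lemma \ref{tame}, the expected number of tame cycles of length in $[2,KL]$ with a vertex satisfying $|v_i^*u_i|\le L^{-2}$ is $O(1/L)$. Thus (4) holds for every optimal cycle.

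For (2) and (5), put $\ell_0=KL$, and call a cycle \emph{short} if its length is at most $\ell_0$. Let $\alpha_i$ be the largest mean of a short cycle avoiding $i$. Let $\beta_i(s)$ be the largest mean of a short cycle through $i$ when $s_i$ is replaced by $s$. The function $\beta_i$ is continuous and piecewise linear, with slopes at least $1/\ell_0$. Define $\tau_i$ by $\beta_i(\tau_i)=\alpha_i$. None of these objects depends on $s_i$. If $s_i>\tau_i$, then $i$ lies on every best short cycle. Hence
\[
\sum_i\IP(s_i>\tau_i)\le\ell_0 .
\]
For $\tau-1\le s\le2L$, Lemma \ref{dist}(1) gives $f(s)\le c\int_{s+1}^{s+2}f\le c\int_\tau^\infty f$. Consequently, if $I_i\subset[\tau_i-1,\infty)$ are intervals of length at most $\kappa$, and $I_i$ does not depend on $s_i$, then
\begin{equation}\label{isolate}
\IE\,\#\{i:s_i\in I_i,\ s_i\le2L\}\le c\kappa\ell_0 .
\end{equation}

Suppose that $\mathcal E$ holds, that $C$ is optimal, and that $C'\ne C$ has mean at least $\mu^*-L^{-4}$. We claim that some short cycle $C''$, whose vertex set differs from that of $C$, has mean at least $\mu^*-\ell_0L^{-4}$. We take $C''=C'$ unless $C'$ has the same vertices as $C$. In that case choose numbers $\omega_i$ so that $\xi_{ij}-\mu^*+\omega_i-\omega_j$ vanishes on the edges of $C$. The sum of these quantities along $C'$ is at least $-\ell_0L^{-4}$, so one chord of $C$ has value at least $-\ell_0L^{-4}$. This chord and an arc of $C$ form a shorter cycle, which proves the claim.

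A vertex $i$ on exactly one of $C$ and $C''$ satisfies $|\beta_i(s_i)-\alpha_i|\le\ell_0L^{-4}$, and so $|s_i-\tau_i|\le\ell_0^2L^{-4}$. By (\ref{isolate}), this situation has probability at most $c\ell_0^3L^{-4}=o(1)$. Since $\delta$ is arbitrary, (2) follows.

Finally, let $I_i=\{s\ge\tau_i:\ x\le\beta_i(s)\le x+\zeta/L\}$, which has length at most $K\zeta$. If $\mathcal E$ holds and $x\le\mu^*\le x+\zeta/L$, then $s_i\in I_i$ at each of the at least $L/K$ vertices of an optimal cycle. By (\ref{isolate}) and Markov's inequality, the probability in (5) is at most $\delta+cK^3\zeta$.
\end{proof}

\section{From the rank-one approximation to the full family}

The discarded part of the SVD changes the spectral radius of every product, and infinitely many products compete for the maximum. We now give conditions under which the maximizing word nevertheless stays the same.

\subsection{Deterministic matrix family}

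Let $0<\varepsilon\le1/30$. We consider two conditions on $\B=\{B_1,\dots,B_m\}\subset\IK^{n\times n}$:
\begin{enumerate}
\item[(H1)] $\|B_i\|_F^2\le1+\varepsilon^2$ for all $i$;
\item[(H2)] for all unit $x,y\in\IK^n$ there is $i$ with $|y^*B_ix|^2\ge1-\varepsilon^2/2$.
\end{enumerate}
In this subsection $\Rb(B_i)=\sigma_iu_iv_i^*$ and $E_i=B_i-\Rb(B_i)$, so that $E_iv_i=0$ and $u_i^*E_i=0$. Put
\[
\phi(i,j)=\log(\sigma_j|v_j^*u_i|),\qquad\eta=60\varepsilon^3 .
\]
The largest $\phi$-mean of a cycle is $\log\rho(\Rb(\B))$.

Let $d(x,y)=\|x\wedge y\|/(\|x\|\|y\|)$ be the usual metric on the lines of $\IC^n$, and let $U_i=\{x:d(x,u_i)\le7\varepsilon^2\}$. Call $i$ \emph{large} if $\sigma_i^2\ge1-\varepsilon^2$. Let $G$ be the graph on the large indices whose edges are the pairs $(i,j)$ with $d(u_i,v_j)\le3\varepsilon$.

\begin{Lemma}\label{geometry}
Assume (H1), and let $x,x'\in\IC^n$ be unit vectors.
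\begin{enumerate}
\item[(1)] If $\|B_jx\|^2\ge1-\varepsilon^2$, then $j$ is large and $d(x,v_j)\le2\varepsilon$.
\item[(2)] If $j$ is large and $d(x,v_j),d(x',v_j)\le4\varepsilon$, then $B_jx\in U_j$ and
\[
d(B_jx,B_jx')\le\tfrac12d(x,x'),\qquad
\Big|\log\frac{\|B_jx\|}{\|B_jx'\|}\Big|\le8\varepsilon\,d(x,x').
\]
\item[(3)] If $(i,j)$ is an edge of $G$ and $x\in U_i$, then $d(x,v_j)\le4\varepsilon$ and $\big|\log\|B_jx\|-\phi(i,j)\big|\le\eta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For large $j$, (H1) gives $\|E_j\|^2\le2\varepsilon^2$. With $\delta=d(x,v_j)$, we have
\begin{equation}\label{split}
\|B_jx\|^2=\sigma_j^2(1-\delta^2)+\|E_jx\|^2,\qquad\|E_jx\|\le\sqrt2\,\varepsilon\delta .
\end{equation}
In (1), $j$ is clearly large, and (\ref{split}) gives $1-\varepsilon^2\le1+\varepsilon^2-(1-\varepsilon^2)\delta^2$. Hence $\delta\le2\varepsilon$.

In (2), both $\|B_jx\|$ and $\|B_jx'\|$ are at least $0.9$. So $d(B_jx,u_j)=\|E_jx\|/\|B_jx\|\le7\varepsilon^2$. The contraction follows from $\|\wedge^2B_j\|=\sigma_j\|E_j\|\le1.5\varepsilon$. The Hermitian matrix $H=\sigma_j^2I-B_j^*B_j$ annihilates $v_j$ and has norm at most $1.01$, so $\|Hx\|,\|Hx'\|\le4.04\varepsilon$. Choose the phase of $x'$ so that $\|x-x'\|\le\sqrt2\,d(x,x')$. Then
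\[
\big|\|B_jx\|^2-\|B_jx'\|^2\big|\le(\|Hx\|+\|Hx'\|)\|x-x'\|\le12\varepsilon\,d(x,x'),
\]
which gives the last bound in (2).

In (3), $d(x,v_j)\le3\varepsilon+7\varepsilon^2\le4\varepsilon$. By (2), replacing $x$ by $u_i$ changes $\log\|B_jx\|$ by at most $56\varepsilon^3$. By (\ref{split}), $0\le\log\|B_ju_i\|-\phi(i,j)\le12\varepsilon^4$.
\end{proof}

Call a nonzero trajectory $x_t=B_{i_t}x_{t-1}$, $t\ge1$, \emph{fast} if $\|x_t\|^2\ge(1-\varepsilon^2)\|x_{t-1}\|^2$ for all $t$. By Lemma \ref{geometry}, a fast trajectory has $x_t\in U_{i_t}$ and $d(x_t,v_{i_{t+1}})\le2\varepsilon$. Hence $i_1,i_2,\dots$ is a walk in $G$. To produce fast trajectories we use the following result.

\begin{Lemma}[\cite{Barabanov,Wirth}]\label{barabanov}
If the members of a finite family $\B\subset\IK^{n\times n}$ have no common invariant subspace other than $0$ and $\IK^n$, then some norm on $\IK^n$ satisfies $\max_i\|B_ix\|_*=\rho(\B)\|x\|_*$ for all $x$.
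\end{Lemma}

\begin{Lemma}\label{fast}
Assume (H1) and (H2). Then $\B$ has a fast trajectory with $\|x_t\|^{1/t}\to\rho(\B)$. For every SMP, there is such a trajectory which repeats that SMP periodically. The same statements hold for $\Rb(\B)$.
\end{Lemma}

\begin{proof}
Let $x,y,i$ be as in (H2). Lemma \ref{geometry}(1), applied to $B_i$ and $B_i^*$, gives $d(x,v_i),d(y,u_i)\le2\varepsilon$. So $|y^*E_ix|\le4\sqrt2\varepsilon^3$, and
\begin{equation}\label{H2R}
|y^*\Rb(B_i)x|^2\ge1-\varepsilon^2/2-12\varepsilon^3\ge1-\varepsilon^2 .
\end{equation}
The rest of the proof uses (H2) only with the bound $1-\varepsilon^2$, so it covers both families.

This bound excludes a proper invariant subspace, so Lemma \ref{barabanov} applies. Let the maximum $M$ and the minimum $M'$ of $\|\cdot\|_*$ on the Euclidean unit sphere be attained at $y$ and $x$. A functional which norms $y$ for $\|\cdot\|_*$ has Euclidean norm at most $M$ and takes the value $M$ at $y$. It is therefore $My^*$. With $\rho=\rho(\B)$ and a suitable $i$, we get
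\[
\rho M'\ge\|B_ix\|_*\ge M|y^*B_ix|\ge M\sqrt{1-\varepsilon^2}.
\]
Hence every trajectory with $\|x_t\|_*=\rho^t$ is fast, and Lemma \ref{barabanov} provides one.

If $\Pi$ is the product of an SMP of length $k$, the sets $\{z:\|z\|_*=1,\ \|\Pi^jz\|_*=\rho^{jk}\}$ are nonempty, compact and decreasing in $j$. A point of their intersection starts the required trajectory.
\end{proof}

\begin{Theorem}\label{transfer}
Assume (H1) and (H2), with $0<\varepsilon\le1/30$.
\begin{enumerate}
\item[(1)] $|\log\rho(\B)-\log\rho(\Rb(\B))|\le60\varepsilon^3$.
\item[(2)] If the $\phi$-mean of a cycle $C^*$ exceeds that of every other cycle by more than $360\varepsilon^3$, then $C^*$ is the unique SMP of $\Rb(\B)$ and of $\B$.
\item[(3)] If in addition $|v_i^*u_i|>2\varepsilon$ for all $i$ on $C^*$, then $\rho(\Rk(\B))=\rho(\Rb(\B))$, and $C^*$ is the unique SMP of $\Rk(\B)$.
\end{enumerate}
\end{Theorem}

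\begin{proof}
Write $\rho=\rho(\B)$ and $\rho_1=\rho(\Rb(\B))$. We use repeatedly that a walk decomposes into cycles and one path, and that a closed walk decomposes into cycles.

(1) Lemma \ref{geometry}(3), applied along the trajectory of Lemma \ref{fast}, gives $\log\rho\le\log\rho_1+\eta$. The families $\B$ and $\Rb(\B)$ have the same graph $G$. By Lemma \ref{fast} for $\Rb(\B)$, a cycle of largest $\phi$-mean lies in $G$. Follow this cycle with the matrices $B_j$, starting from one of its vectors $u_i$. Parts (2) and (3) of Lemma \ref{geometry} give $\log\rho\ge\log\rho_1-\eta$.

(2) A closed walk which uses only edges of $C^*$ is a power of $C^*$. This proves the assertion for $\Rb(\B)$. We have just seen that $C^*$ lies in $G$. By Lemma \ref{geometry}, going once around $C^*$ contracts the set of lines in $U_i$ into itself, for each vertex $i$ of $C^*$. So there are unit vectors $z_i\in U_i$ such that $B_jz_i$ is a multiple of $z_j$ for every edge $(i,j)$ of $C^*$. On the edges of $G$ define
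\[
\psi(i,j)=\begin{cases}\log\|B_jz_i\|&\text{if $(i,j)$ is an edge of $C^*$},\\ \phi(i,j)+5\eta&\text{otherwise}.\end{cases}
\]
Let $\psi^*$ be the $\psi$-mean of $C^*$. Since $z_i$ is an eigenvector of the product around $C^*$, the normalized spectral radius of that product is at least $e^{\psi^*}$. On $C^*$ we have $|\psi-\phi|\le\eta$, and the gap in the hypothesis exceeds $6\eta$. So every other cycle of $G$ has $\psi$-mean less than $\psi^*$.

Now take a fast trajectory. On an edge outside $C^*$, the increment of $\log\|x_t\|$ is at most $\psi-4\eta$. At the start of a run of edges of $C^*$, the distance from $x_t$ to the corresponding $z_i$ is at most $14\varepsilon^2$, and each step at least halves it. So over the whole run the increments exceed the sum of $\psi$ by at most $2\cdot8\varepsilon\cdot14\varepsilon^2\le4\eta$. Every maximal run except possibly the first is preceded by an edge outside $C^*$. Therefore
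\[
\log\frac{\|x_t\|}{\|x_1\|}\le4\eta+\sum_{r=1}^{t-1}\psi(i_r,i_{r+1}).
\]
By Lemma \ref{fast}, $\log\rho\le\psi^*$. Hence $\log\rho=\psi^*$, and $C^*$ is an SMP. By the same lemma, every SMP is a closed walk in $G$ with $\psi$-mean at least $\psi^*$. It uses only edges of $C^*$, and so it equals $C^*$.

(3) For $i$ on $C^*$ we have $\sigma_i|v_i^*u_i|>\sqrt2\varepsilon\ge\|E_i\|$, so $\Rk(B_i)=\Rb(B_i)$. Call $j$ exceptional if $\Rk(B_j)\ne\Rb(B_j)$. By (H1) and (\ref{H2R}), $1-\varepsilon^2\le\rho_1^2\le1+\varepsilon^2$. An exceptional $j$ thus has $\|\Rk(B_j)\|\le\|B_j\|_F/\sqrt2\le0.8\rho_1$.

Let $\Pi=\|\Pi\|xy^*$ be a product of $k$ members of $\Rb(\B)$, and choose $i$ as in (\ref{H2R}). Then
\[
\sqrt{1-\varepsilon^2}\,\|\Pi\|\le\rho(\Rb(B_i)\Pi)\le\rho_1^{k+1},
\]
so $\|\Pi\|\le1.01\rho_1^k$. Consider a product of $k$ members of $\Rk(\B)$ with $r\ge1$ exceptional factors. After a cyclic shift which puts an exceptional factor first, its norm is at most $0.808^r\rho_1^k<\rho_1^k$. All other products are products of $\Rb(\B)$. The assertion follows from (2) and (\ref{formula}).
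\end{proof}

\subsection{Gaussian matrix family}

\begin{Lemma}\label{hyp}
Let $\F$ be a Gaussian family, let $D=n^2\log T$, and let $\varepsilon^2=2D/T$. Then w.h.p.\ $\B=T^{-1/2}\F$ satisfies (H1) and (H2).
\end{Lemma}

\begin{proof}
The variable $\|A_i\|_F^2$ has the gamma law with shape $np$. So (H1) fails with probability at most $cT^{np-p}e^{-2D}=o(1)$.

For fixed unit $x,y$, the variable $|y^*A_ix|^2$ has the gamma law with shape $\gamma$. Hence
\[
m\IP(|y^*A_ix|^2\ge T-D+5)\ge c^{-1}T^{-q}e^D\ge T ,
\]
and the probability that no $i$ satisfies this inequality is at most $e^{-T}$. The unit sphere has a $1/T$-net with at most $(3T)^{2p}$ points. W.h.p.\ a suitable $i$ exists for every pair of net points. Under (H1), moving $x$ and $y$ to the nearest net points changes $|y^*A_ix|^2$ by at most $4\|A_i\|^2/T\le5$. This gives (H2).
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{gauss}
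Fix $n\ge2$ and $\IK\in\{\IR,\IC\}$. Let $\F$ be a Gaussian family of $m$ matrices, and let $m\to\infty$.
\begin{enumerate}
\item[(1)] W.h.p.\ there is a word with distinct letters which is the unique SMP of each of $\F$, $\Rk(\F)$ and $\Rb(\F)$. In particular, w.h.p.\ $\F$ has the finiteness property and satisfies (\ref{formula}).
\item[(2)] For every $\delta>0$ there is $K$ such that, for large $m$, this word has length between $K^{-1}\log\log m$ and $K\log\log m$ with probability at least $1-\delta$.
\item[(3)] W.h.p.\ $|\rho(\F)^2-\rho(\Rk(\F))^2|\le c(\log\log m)^{3/2}(\log m)^{-1/2}$.
\item[(4)] The expansion (\ref{main}) holds, and
\[
\lim_{\zeta\to0}\limsup_{m\to\infty}\sup_x\IP\Big(|\rho(\F)^2-x|\le\frac{\zeta}{\log\log m}\Big)=0 .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $\B$ and $\varepsilon=O(\sqrt{L/T})$ from Lemma \ref{hyp}. For this family $\phi(i,j)=\xi_{ij}/(2T)$. Since $L=O(\log T)$, for large $m$ we have
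\[
\frac{L^{-4}}{2T}>360\varepsilon^3\qquad\text{and}\qquad L^{-2}>2\varepsilon .
\]
By parts (2) and (4) of Theorem \ref{rankone}, all the hypotheses of Theorem \ref{transfer} hold w.h.p. This gives (1), and it gives (3) because $T\varepsilon^3=O(L^{3/2}T^{-1/2})$. Part (2) is then Theorem \ref{rankone}(3).

By Theorem \ref{rankone}(1), $\mu^*=\log L+O_P(1/L)$. Theorem \ref{transfer}(1) and (\ref{rhoR}) now show that w.h.p.
\begin{equation}\label{final}
\rho(\F)^2=T+\mu^*+O(L^{3/2}T^{-1/2}).
\end{equation}
The error term is $o(1/L)$. So (4) follows from (\ref{TL}) and Theorem \ref{rankone}(5).
\end{proof}

The properties in (1) are invariant under scaling, and the law of the whole tuple is rotation invariant. So among the $m$-tuples with $\sum_i\|A_i\|_F^2\le1$, those without a unique SMP occupy a fraction of the volume which tends to zero.

Part (3) should be compared with the errors of the classical bounds.

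\begin{Corollary}\label{classical}
For a Gaussian family and every fixed $k\ge1$,
\begin{align*}
\hat\rho_k(\F)^2-\rho(\F)^2&\ge\frac qk\log\log m-\log\log\log m-O_P(1),\\
\rho(\F)^2-\bar\rho_k(\F)^2&\ge\frac1k\log\log\log m-O_P(1).
\end{align*}
\end{Corollary}

\begin{proof}
Take $k$ disjoint blocks of $\lfloor m/k\rfloor$ matrices. By Lemma \ref{dist}(1), the first block contains a matrix of weight at least $L-O_P(1)$. Apply it to its leading right singular vector. From each further block, choose the matrix which stretches the current direction most. For a unit vector $x$ independent of a block, the variables $\|A_ix\|^2$ in that block are independent gamma variables with shape $p$. Their maximum is $T+O_P(1)$. Hence $\hat\rho_k(\F)^2\ge T+L/k-O_P(1)$, and (\ref{final}) gives the first inequality.

For the second, let $\B$ and $\varepsilon$ be as in Lemma \ref{hyp}, and assume (H1). Let $\mu_k$ be the largest mean of a cycle of length at most $k$. Suppose that $\bar\rho_k(\B)\ge1$, and follow a maximizing product periodically from a leading eigenvector. Each step multiplies the squared length by at least $(1+\varepsilon^2)^{1-k}\ge1-k\varepsilon^2$. So the trajectory is fast for the parameter $\sqrt k\,\varepsilon$, and Lemma \ref{geometry} gives
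\[
\log\bar\rho_k(\B)\le\frac{\mu_k}{2T}+60k^{3/2}\varepsilon^3 .
\]
Lemma \ref{upper}, with $\lambda$ a large multiple of $L^{1-1/k}$, gives $\mu_k\le(1-1/k)\log L+O_P(1)$. Therefore
\[
\bar\rho_k(\F)^2\le T+(1-1/k)\log L+O_P(1).
\]
This bound is trivial when $\bar\rho_k(\B)<1$. Comparing it with (\ref{final}) completes the proof.
\end{proof}

\section{Examples}

\begin{example}
Real $2\times2$ matrices with independent $N(0,1/2)$ entries.
\end{example}
Here $p=1$, $q=1/2$ and $T=\log m$. Theorem \ref{gauss} gives
\[
\rho(\F)^2=\log m+\log\log\log m-\log2+O_P(1/\log\log m).
\]
By \cite{BL}, the probability of having two different SMPs is positive for every $m\ge2$. Theorem \ref{gauss} shows that it tends to zero.

\begin{example}
Complex $n\times n$ matrices with independent standard complex Gaussian entries, where $n\ge2$ is fixed.
\end{example}
Here $p=n$ and $q=n-1$, so up to $O_P(1/\log\log m)$,
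\[
\rho(\F)^2=\log m+(n-1)\log\log m+\log\log\log m-\log\big((n-2)!\big).
\]

\begin{example}
The exponent $3$ in Theorem \ref{transfer}(1) cannot be increased.
\end{example}
Let $\alpha=\varepsilon/4$. Let $\B\subset\IR^{2\times2}$ consist of
\[
B=\begin{bmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{bmatrix}
\begin{bmatrix}1&0\\0&-\varepsilon\end{bmatrix}
\]
and the matrices $(\cos^2\alpha)\,yx^*$, where $x$ and $y$ range over a finite net of the unit circle. Condition (H1) holds. Since $\cos^4\alpha\ge1-\varepsilon^2/8$, so does (H2) when the net is fine enough.

In $\Rb(\B)$, the loop at $B$ has value $\cos\alpha$. In every other cycle at least half of the factors have norm $\cos^2\alpha$. Hence $\rho(\Rb(\B))=\cos\alpha$. The characteristic polynomial of $B$ is $z^2-(1-\varepsilon)z\cos\alpha-\varepsilon$, and so
\[
\rho(\B)\ge\rho(B)=\cos\alpha+\varepsilon^3/16+O(\varepsilon^4).
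\]

\section{Concluding Remarks}

Among many Gaussian matrices of a fixed size, those which can occur in an SMP are close to rank one. The error made by truncating them is smaller than the gap between the best cycle and the second best. For this reason the rank-one formula of \cite{LX} holds w.h.p.\ for the full-rank family. Its JSR can then be found exactly from $m$ singular value decompositions, one maximum cycle mean computation, and the spectral radius of one product.

The results are asymptotic, and our proofs give no useful bound for values of $m$ met in practice. They do not settle Maesumi's conjecture, which concerns a fixed $m$. They show that Gaussian SMPs have unbounded length, although the growth is slow enough to agree with the short products seen in experiments. We have not determined whether the rescaled length and the rescaled error in (\ref{main}) converge in distribution.

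\end{document}
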